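# Exponential Convergence and Exact Mean Settling Time of Partial Primal-Dual Gradient Dynamics with a Random Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partial primal-dual gradient dynamics (P-PDGD) for $\min_{x\in X,y\in\Omega} f(x)+h(y)$, s.t. $Ax+By=C$, where $h$ is nonsmooth and $\beta$-strongly convex, and ask how its speed depends on the load $C\in\mathbb R^p$. The hard limit on $x$ can destroy exponential convergence, but only for a null set of loads. The loads whose error is not $O(t^{-\gamma})$ have Hausdorff dimension at most $p-2/(\gamma+1)$, and this value is attained. If $C$ has density $\rho$ and the multipliers are bounded by $R$, the mean time to reach error $\varepsilon$ is at most $(1/\beta+2R\|\nabla\rho\|_{L^1})(\ln(1/\varepsilon)+O(1))$. This constant is optimal for every radially nonincreasing density, and we determine the optimal constant for general smooth densities as well. No rank condition or error bound is assumed.

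## 1. Introduction

The primal-dual gradient dynamics (PDGD) go back to Arrow et al. (1958). In the partial version (P-PDGD) of Li et al. (2016), one block of variables minimizes the Lagrangian instantaneously, while the other block and the multiplier follow gradients. In power systems, the right-hand side $C$ describes the load, and the sets $X,\Omega$ describe capacity limits.

Existing exponential estimates rest on regularity of the given problem. They use smoothness and a rank condition (Qu and Li, 2018), a constraint qualification (Tang et al., 2019), metric subregularity (Liang et al., 2019), or structural conditions on the blocks (Ozaslan et al., 2024). Wang et al. (2020) state an exponential rate for P-PDGD with nonsmooth $h$ and compact $X,\Omega$, and their rate does not depend on $C$. Their proof uses strong concavity of the partial dual function $\varphi$. This holds when $X=\mathbb R^n$ and $f$ has a bounded Hessian, as in their numerical example. For compact $X$, however, $\nabla\varphi$ is bounded, so $\varphi$ cannot be strongly concave. Section 5.2 shows that Theorem 5 of their arXiv version then fails for some loads. This raises the question of the present paper: *for how many loads does exponential convergence survive the hard limits, and how long does P-PDGD take on average?*

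Several lines of work are close to this question. Alexandrov's theorem gives quadratic growth for almost every linear perturbation, without a quantitative constant; see Bolte et al. (2011). Within the smoothed analysis of Spielman and Teng (2004), Anagnostides and Sandholm (2024) obtain $\mathrm{poly}\cdot\ln(1/\varepsilon)$ bounds with high probability for matrix games whose whole matrix is perturbed. Cortild and Cartis (2026) obtain logarithmic bounds for gradient descent under a perturbation that supplies strong convexity. A random load only adds a linear term to the dual function, so it supplies no curvature.

On the geometric side, Ota (2026) proves sharp bounds on the radius of the set of near-maximizers under Gaussian perturbations. Lemma 2 below is an estimate of this kind for general densities, and we claim no novelty for its Gaussian case. Carlier et al. (2024) bound covering numbers of near-singular sets of convex functions, and Buczolich and Seuret (2017) compute their multifractal spectrum. Our dimension formula is a dynamical counterpart of these two results.

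Our main result is the exact worst-case constant in the mean settling time (Theorems 7 and 9). It involves neither $A$, $B$ and $f$, nor the smoothness of $h$, nor the shapes of $X$ and $\Omega$. We also prove exponential convergence for almost every load (Theorem 5), find the exact size of the set of slow loads (Theorems 6 and 10), and show that the mean error has the sharp order $t^{-2}$ (Theorems 8 and 9). Taking $A=0$ gives the same upper bounds for the classical projected PDGD.

*Notations*: $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $a_+=\max\{a,0\}$. The tangent and normal cones of $\Omega$ are $\mathcal T_\Omega$ and $\mathcal N_\Omega$, its convex indicator is $\iota_\Omega$, and $P$ denotes projection. Hausdorff dimension is written $\dim_H$.

## 2. Preliminaries

### 2.1. Convex analysis

Let $u$ be a closed proper convex function on $\mathbb R^p$ with conjugate $u^*$. For $w\ge0$, its $w$-subdifferential is
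$$\partial_wu(C)=\{\mu:\ u(C)+u^*(\mu)-\langle\mu,C\rangle\le w\}.$$
Equivalently, $u(C')\ge u(C)+\langle\mu,C'-C\rangle-w$ for all $C'$.

Suppose $u$ is $R$-Lipschitz. Then these sets are compact and convex, lie in the ball of radius $R$, and decrease to $\partial u(C)$ as $w\downarrow0$. Their support function is
$$S_w(C,\xi)=\inf_{t>0}\frac{u(C+t\xi)-u(C)+w}{t}\tag{1}$$
(Hiriart-Urruty and Lemaréchal, 1993, Chapter XI). Where $u$ is differentiable, define
$$r_w(C)=\max\{\|\mu-\nabla u(C)\|:\ \mu\in\partial_wu(C)\}\le 2R.\tag{2}$$

We also use Alexandrov's theorem: a convex function has a second-order Taylor expansion at almost every interior point of its domain.

### 2.2. Differential inclusion

The following facts are from Brézis (1973, Theorem 3.1 and Lemma 3.3).

**Lemma 1.**

1. *Let $F$ be maximal monotone. For $z(0)\in\operatorname{dom}F$, the inclusion $\dot z\in-F(z)$ has a unique solution on $[0,\infty)$, and it is Lipschitz. Its right derivative exists at every time and is the least-norm element of $-F(z(t))$. The distance between two solutions is nonincreasing.*
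2. *Let $H$ be closed, proper and convex, let $y(\cdot)$ be Lipschitz, and let $\eta\in L^2_{\rm loc}$ satisfy $\eta(t)\in\partial H(y(t))$ a.e. Then $H(y(\cdot))$ is locally absolutely continuous, with derivative $\langle\eta,\dot y\rangle$ a.e.*

From now on, a dot denotes the right derivative.

## 3. Problem Formulation and Algorithm

### 3.1. Optimization problem

Consider
$$v(C)=\min_{x\in X,\,y\in\Omega}\{f(x)+h(y):\ Ax+By=C\},\tag{3}$$
where $X\subset\mathbb R^n$ and $\Omega\subset\mathbb R^m$ are nonempty, compact and convex, and $C\in\mathbb R^p$. We call $(f,h,X,\Omega,A,B)$ an *instance*. Every instance is required to satisfy the first two assumptions below.

**Assumption 1.** $f$ is twice differentiable and $\alpha$-strongly convex for some $\alpha>0$.

**Assumption 2.** $h:\mathbb R^m\to\mathbb R$ is convex, and it is $\beta$-strongly convex on $\Omega$, with $\beta>0$.

The third assumption applies whenever we take an expectation over the load.

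**Assumption 3.** $C$ has a $C^1$ density $\rho$ with $\Lambda\triangleq\int\|\nabla\rho\|<\infty$.

Define also
$$\Lambda_0\triangleq\sup\Big\{-\int\langle\nabla u,\nabla\rho\rangle:\ u\text{ convex and 1-Lipschitz}\Big\}\le\Lambda .$$

**Remark 1.** If $\rho$ is a nonincreasing function of $\|C-\bar C\|$, then $u=\|\cdot-\bar C\|$ shows that $\Lambda_0=\Lambda$. For the law $N(\bar C,\sigma^2I)$, both equal $\mathbb E\|\xi\|/\sigma\le\sqrt p/\sigma$, where $\xi$ is standard Gaussian.

The function $v$ is closed and convex, with domain $K=AX+B\Omega$. Slater's condition holds for $C\in\operatorname{int}K$. The Lagrangian is $L=f(x)+h(y)+\lambda^{\rm T}(Ax+By-C)$, and the dual gap is
$$G_C(\lambda)\triangleq v(C)-\min_{X\times\Omega}L(\cdot,\cdot,\lambda)=v(C)+v^*(-\lambda)+\langle\lambda,C\rangle .$$
Thus $G_C(\lambda)\le w$ if and only if $-\lambda\in\partial_wv(C)$. The optimal multipliers $\lambda^*$ are the elements of $-\partial v(C)$, and they exist for $C\in\operatorname{int}K$.

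### 3.2. Algorithm and settling time

The P-PDGD, started at $y(0)\in\Omega$, is
$$\begin{aligned}x&=\arg\min_{x\in X}\{f(x)+\lambda^{\rm T}Ax\},\\ \dot y&\in P_{\mathcal T_\Omega(y)}\big(-\partial h(y)-B^{\rm T}\lambda\big),\\ \dot\lambda&=Ax+By-C.\end{aligned}\tag{4}$$
Let $\varphi(\lambda)$ be the minimum value in the first line. It is concave, with Lipschitz gradient $Ax$. Put $H=h+\iota_\Omega$ and
$$\hat L(y,\lambda)=\varphi(\lambda)+H(y)+\lambda^{\rm T}(By-C).$$

The operator $F=(\partial_y\hat L,-\nabla_\lambda\hat L)$ is a subdifferential plus a skew linear map, so it is maximal monotone, with domain $\Omega\times\mathbb R^p$. By Moreau's decomposition, every velocity allowed by (4) lies in $-F$, and the least-norm element of $-F$ is allowed by (4). Hence (4) has the same solutions $z=(y,\lambda)$ as $\dot z\in-F(z)$. In particular, $\|\dot z\|=\operatorname{dist}(0,F(z))$ is the KKT residual.

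We measure the error by
$$\mathcal E(t)\triangleq G_C(\lambda(t))+\frac{1}{2\beta}\|\dot z(t)\|^2 .$$
It controls the primal error and the infeasibility:
$$\frac\alpha2\|x-x^*\|^2+\frac\beta4\|y-y^*\|^2+\frac1{2\beta}\|Ax+By-C\|^2\le\mathcal E.\tag{5}$$
Indeed, if $\hat y$ minimizes $\hat L(\cdot,\lambda)$, strong convexity gives $G_C(\lambda)\ge\frac\alpha2\|x-x^*\|^2+\frac\beta2\|\hat y-y^*\|^2$ and $\|y-\hat y\|\le\|\dot y\|/\beta$.

Fix $R,E_0>0$. A trajectory for the load $C$ is *admissible* if $\mathcal E(0)\le E_0$, if $\|\lambda(t)\|\le R$ for all $t$, and if some optimal multiplier has norm at most $R$. Taking suprema over admissible trajectories, define the settling time and the worst error
$$T_\varepsilon(C)=\sup\,\sup\{t:\mathcal E(t)>\varepsilon\},\qquad \bar{\mathcal E}(t,C)=\sup\,\mathcal E(t),$$
with $\sup\emptyset=0$. The initial state may therefore be chosen after the load is known. All bounds on expectations below are proved through measurable majorants or minorants.

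**Remark 2.** Lemma 1 gives $\|\lambda(t)\|\le\|\lambda^*\|+\|z(0)-z^*\|$. So if the loads range over a compact subset of $\operatorname{int}K$ and the initial states are bounded, all trajectories are admissible for suitable $R,E_0$. Some dependence on $R$ is unavoidable, because $\|\dot\lambda\|\le\operatorname{diam}K$.

### 3.3. Near-optimal multipliers

The function
$$u_R(C)\triangleq\max_{\|\mu\|\le R}\{\langle\mu,C\rangle-v^*(\mu)\}$$
is convex and $R$-Lipschitz on $\mathbb R^p$. If $C$ has an optimal multiplier of norm at most $R$, then $u_R(C)=v(C)$. For such $C$,
$$\|\lambda\|\le R,\quad G_C(\lambda)\le w\quad\Longrightarrow\quad-\lambda\in\partial_wu_R(C).\tag{6}$$

The next lemma takes the place of strong concavity. It says that $w$-optimal multipliers are within $O(\sqrt w)$ of the optimal one in mean square.

**Lemma 2.** *Let $u$ be convex and $R$-Lipschitz, and let $r_w$ be given by (2). Then*
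$$\mathbb E\,r_w^2\le4R\Lambda w\quad(w>0),\qquad \limsup_{w\downarrow0}\frac{\mathbb E\,r_w^2}{w}\le-4\int\langle\nabla u,\nabla\rho\rangle\le4R\Lambda_0 .$$

*Proof.* Fix $\xi\ne0$ and a line $C=C_0+c\xi$. Write $\psi(c)=u(C_0+c\xi)$ and $S_\eta(c)=S_\eta(C,\xi)$. Both $\psi'$ and $S_\eta$ take values in $[-M,M]$, where $M=R\|\xi\|$. Since $\psi'$ is nondecreasing, (1) shows that
$$a\le S_\eta(c)\iff J(c,a)\triangleq\int_c^\infty(a-\psi'(t))_+\,dt\le\eta .$$
By Fubini's theorem,
$$\int_0^w(S_\eta(c)+M)\,d\eta=\int_{-M}^M(w-J(c,a))_+\,da .$$
For each $a$, the function $J(\cdot,a)$ is either identically infinite or $2M$-Lipschitz. In both cases $(w-J(\cdot,a))_+$ is $2M$-Lipschitz, with derivative $(a-\psi'(c))_+\mathbf 1\{a\le S_w(c)\}$ for a.e. $c$. Integrating in $a$ shows that $\int_0^wS_\eta\,d\eta$ is Lipschitz in $c$, and
$$\frac{d}{dc}\int_0^wS_\eta(c)\,d\eta=\frac12\big(S_w(c)-\psi'(c)\big)^2\quad\text{a.e.}$$

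On almost every line parallel to $\xi$, both $\rho$ and its derivative are integrable. Integration by parts on these lines gives
$$\frac12\int\rho\,\big(S_w(C,\xi)-\langle\nabla u,\xi\rangle\big)^2dC=-\int_0^w\!\!\int\langle\nabla\rho,\xi\rangle S_\eta(C,\xi)\,dC\,d\eta.\tag{7}$$

Now average (7) over a standard Gaussian $\xi$. If $\mu$ attains the maximum in (2), then $S_w-\langle\nabla u,\xi\rangle\ge\langle\mu-\nabla u,\xi\rangle_+$. The last quantity has mean square $r_w^2/2$. On the right side, Gaussian integration by parts gives the Steiner point
$$\bar\mu_\eta(C)\triangleq\mathbb E_\xi[\xi S_\eta(C,\xi)]=\mathbb E_\xi[\nabla_\xi S_\eta(C,\xi)]\in\partial_\eta u(C).$$
The inclusion holds because the gradients of a support function lie in the underlying convex set. Therefore
$$\mathbb E\,r_w^2\le-4\int_0^w\!\!\int\langle\nabla\rho,\bar\mu_\eta\rangle\,dC\,d\eta .$$
The first claim follows from $\|\bar\mu_\eta\|\le R$. The second follows by dominated convergence, since $\bar\mu_\eta\to\nabla u$ a.e. as $\eta\downarrow0$. ∎

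## 4. Exponential Convergence and Settling Time

### 4.1. Energy estimates

In this subsection, $C$ has an optimal multiplier $\lambda^*$. Along a trajectory, define
$$W(t)\triangleq v(C)-\hat L(y(t),\lambda(t))+\frac1\beta\|\dot z(t)\|^2 .$$
The idea of combining a saddle function with the squared velocity comes from Brayton and Moser (1964). Feijer and Paganini (2010) used the squared velocity for PDGD.

**Lemma 3.** *The function $W$ is nonincreasing, $\mathcal E\le W\le2\mathcal E$, and*
$$\int_t^\infty W\,ds\le\frac12\|\lambda(t)-\lambda^*\|^2+\frac{W(t)}\beta\qquad(t\ge0).\tag{8}$$

*Proof.* Since $-\dot y\in\partial_y\hat L(y,\lambda)$, strong convexity gives
$$0\le\hat L(y,\lambda)-\min\hat L(\cdot,\lambda)\le\frac{\|\dot y\|^2}{2\beta}.$$
This proves $\mathcal E\le W\le2\mathcal E$.

For $\delta>0$, monotonicity yields, for a.e. $t$,
$$\frac d{dt}\|z(t+\delta)-z(t)\|^2\le-2\beta\|y(t+\delta)-y(t)\|^2 .$$
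Integrate over $[t_1,t_2]$, divide by $\delta^2$, and let $\delta\downarrow0$. We get
$$\|\dot z(t_2)\|^2-\|\dot z(t_1)\|^2\le-2\beta\int_{t_1}^{t_2}\|\dot y\|^2 .$$
Lemma 1 with $\eta=-\dot y-B^{\rm T}\lambda$ gives $\frac d{dt}\hat L=\|\dot\lambda\|^2-\|\dot y\|^2$ a.e. Hence
$$W(t_2)-W(t_1)\le-\int_{t_1}^{t_2}\|\dot z\|^2.\tag{9}$$

Finally, concavity in $\lambda$ and the inequality $\hat L(y,\lambda^*)\ge v(C)$ give
$$\frac d{dt}\frac12\|\lambda-\lambda^*\|^2\le\hat L(y,\lambda)-\hat L(y,\lambda^*)\le-W+\frac1\beta\|\dot z\|^2 .$$
Integrate this, add (9) divided by $\beta$, and let $t_2\to\infty$ to obtain (8). ∎

Since $W$ is monotone and integrable, $\mathcal E(t)=o(1/t)$ for every such load.

**Lemma 4.** *Let $r$ be a nondecreasing function such that $W(t)\le w$ implies $\|\lambda(t)-\lambda^*\|\le r(w)$, for every $w>0$. If $W(0)\le w_0$ and $0<\varepsilon<w_0$, then*
$$\sup\{t:\mathcal E(t)>\varepsilon\}\le\frac{1+\ln(w_0/\varepsilon)}\beta+\frac{r(w_0)^2}{2w_0}+\int_\varepsilon^{w_0}\frac{r(w)^2}{2w^2}\,dw.\tag{10}$$

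*Proof.* The set $\{t:W(t)\le w\}$ is a half-line. Applying (8) at times in it that decrease to its endpoint, we get
$$N(w)\triangleq\int_{\{W\le w\}}W\,dt\le\frac{r(w)^2}2+\frac w\beta .$$
Whenever $\varepsilon<W\le w_0$, we have
$$1=\frac W{w_0}+\int_\varepsilon^{w_0}W\,\mathbf 1\{W\le w\}\frac{dw}{w^2}.$$
Integrating in time shows that the initial interval $\{W>\varepsilon\}$ has length at most $N(w_0)/w_0+\int_\varepsilon^{w_0}N(w)w^{-2}dw$. This interval contains $\{\mathcal E>\varepsilon\}$. ∎

### 4.2. Exponential convergence

**Theorem 5.** *Let $C\in\operatorname{int}K$ be a point where $v$ has a second-order expansion, as is the case for almost every $C\in\operatorname{int}K$. Let $\chi(C)$ be the largest eigenvalue of $\nabla^2v(C)$. For every $\theta>1/\beta+\chi(C)$, every trajectory satisfies*
$$\mathcal E(t)+\|\lambda(t)-\lambda^*\|^2=O(e^{-t/\theta}).$$
*In particular, $(x,y,\lambda)$ converges exponentially.*

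*Proof.* Put $\chi=\theta-1/\beta>\chi(C)$. For all small $\zeta$ and all $\mu\in\partial_wv(C)$,
$$\langle\mu-\nabla v(C),\zeta\rangle\le w+\frac\chi2\|\zeta\|^2 .$$
For small $w>0$, maximize over $\|\zeta\|=\sqrt{2w/\chi}$. This gives $\|\mu-\nabla v(C)\|^2\le2\chi w$.

Since $G_C(\lambda)\le W\to0$, we have $\frac12\|\lambda-\lambda^*\|^2\le\chi W$ for large $t$. By (8), the function $U(t)=\int_t^\infty W$ then satisfies $U\le-\theta U'$ a.e. So $U(t)=O(e^{-t/\theta})$. The claims follow from $W(t+1)\le U(t)$ and (5). ∎

To measure the exceptional set, define for $\gamma>1$
$$\Sigma_\gamma=\{C\in\operatorname{int}K:\ \mathcal E(t)\text{ is not }O(t^{-\gamma})\text{ along some trajectory}\}.$$

**Theorem 6.** *For every instance and every $\gamma>1$, $\ \dim_H\Sigma_\gamma\le p-\dfrac2{\gamma+1}$.*

*Proof.* Put $w_j=2^{-j}$, $d_j=w_j^{(1-1/\gamma)/2}$ and $\delta_j=w_j/d_j$. For a positive integer $R$, let
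$$Z_j^R=\{C\in K:\ \operatorname{diam}\partial_{w_j}u_R(C)>d_j\}.$$
Given a trajectory, choose $R$ bounding $\lambda(\cdot)$ and $\lambda^*$. By (6), Lemma 4 applies with $r(w)=\operatorname{diam}\partial_wu_R(C)$. If $C\notin Z_j^R$ for all large $j$, then $r(w)^2=O(w^{1-1/\gamma})$. The right side of (10) is then $O(\varepsilon^{-1/\gamma})$, so $\mathcal E(t)=O(t^{-\gamma})$. Hence
$$\Sigma_\gamma\subset\bigcup_R\limsup_jZ_j^R .$$

Fix $R$ and $j$, and drop them from the notation. Let $C\in Z$, and let $C'$ be a point of differentiability of $u$ with $\|C'-C\|\le\delta$. We claim that $r_w(C')\ge d/3$.

Put $\mu'=\nabla u(C')$ and $\Delta_C(\mu)=u(C)+u^*(\mu)-\langle\mu,C\rangle\ge0$. Some $\mu\in\partial_wu(C)$ has $D\triangleq\|\mu-\mu'\|\ge d/2$. Since $\Delta_{C'}(\mu')=0$,
$$\Delta_{C'}(\mu)=\Delta_C(\mu)-\Delta_C(\mu')+\langle\mu-\mu',C-C'\rangle\le w+D\delta\le3D\delta .$$
By convexity, $\Delta_{C'}\le d\delta=w$ at the point of $[\mu',\mu]$ at distance $d/3$ from $\mu'$. This proves the claim.

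Apply Lemma 2 with a Gaussian density, which is bounded below near $K$. By Markov's inequality, the $\delta_j$-neighborhood of $Z_j^R$ has volume
$$O(w_j/d_j^2)=O\big(\delta_j^{2/(\gamma+1)}\big).$$
So $Z_j^R$ is covered by $O(\delta_j^{2/(\gamma+1)-p})$ balls of radius $\delta_j$. For $s>p-2/(\gamma+1)$, the $s$-th powers of all these radii are summable over $j$. Thus $\limsup_jZ_j^R$ has zero $s$-dimensional Hausdorff measure. ∎

### 4.3. Mean settling time

The constant hidden in Theorem 5 can be very large near the exceptional set. The following bounds include these long transients.

**Theorem 7.** *For every instance and every $0<\varepsilon\le E_0$,*
$$\mathbb E\,T_\varepsilon\le\Big(\frac1\beta+2R\Lambda\Big)\Big(1+\ln\frac{2E_0}\varepsilon\Big).\tag{11}$$
*Moreover,*
$$\limsup_{\varepsilon\downarrow0}\frac{\mathbb E\,T_\varepsilon}{\ln(1/\varepsilon)}\le\frac1\beta-2\int\langle\nabla u_R,\nabla\rho\rangle\le\frac1\beta+2R\Lambda_0.\tag{12}$$

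*Proof.* Let $r_w$ be given by (2) for $u=u_R$, and let $u_R$ be differentiable at $C$. Consider an admissible trajectory and an optimal multiplier with $\|\lambda^*\|\le R$. By (6), $-\lambda^*=\nabla u_R(C)$, and $W(t)\le w$ implies $\|\lambda(t)-\lambda^*\|\le r_w(C)$.

Hence, for a.e. $C$, the right side of (10) with $r(w)=r_w(C)$ and $w_0=2E_0$ bounds $T_\varepsilon(C)$. Take expectations. The two estimates in Lemma 2 give (11) and (12), respectively. ∎

**Theorem 8.** *For every instance and every $t>0$,*
$$\mathbb E\,\bar{\mathcal E}(t,C)\le2E_0e^{1-\beta t/2}+\frac{64R^3\Lambda}{t^2}.$$

*Proof.* Keep the notation of the last proof, and suppose $\bar{\mathcal E}(t,C)>\varepsilon\ge2E_0e^{1-\beta t/2}$. The first term in (10) is then at most $t/2$. Since $r_w$ is nondecreasing, (10) implies
$$\int_\varepsilon^\infty\frac{r_w^2}{2w^2}\,dw\ge\frac t2 .$$
Put $w_1=8R^2/t$. Since $r_w\le2R$, the integral over $[w_1,\infty)$ is at most $t/4$. So $\varepsilon<w_1$, and the integral over $[\varepsilon,w_1]$ is at least $t/4$.

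By Lemma 2 and Markov's inequality, this event has probability at most $(8R\Lambda/t)\ln(w_1/\varepsilon)$. Its integral over $0<\varepsilon<w_1$ is $8R\Lambda w_1/t=64R^3\Lambda/t^2$. The levels $\varepsilon<2E_0e^{1-\beta t/2}$ contribute at most the first term of the claim. ∎

**Remark 3** (Stepsizes). Multiply the equations for $y$ and $\lambda$ by gains $\tau_y$ and $\tau_\lambda$. Rescaling time by $\tau_\lambda$ and writing $y=\sqrt{\tau_y/\tau_\lambda}\,\tilde y$ gives (4) with modulus $\beta\tau_y/\tau_\lambda$. For the error of the rescaled problem, the constant in (11) becomes $1/(\tau_y\beta)+2R\Lambda/\tau_\lambda$ in the original time. Each gain therefore controls one of the two terms.

## 5. Illustrative Examples

The two examples below show that the preceding bounds are sharp. In both, $A$ has full row rank, $h$ is Lipschitz on $\Omega$, and the loads used lie in $\operatorname{int}K$. All assumptions of Wang et al. (2020) therefore hold.

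### 5.1. A saturated unit and a cost with kinks

**Theorem 9.** *Fix $p,\beta,R,E_0$ and $\rho$. Then*
$$\sup_{\rm instances}\ \liminf_{\varepsilon\downarrow0}\frac{\mathbb E\,T_\varepsilon}{\ln(1/\varepsilon)}=\sup_{\rm instances}\ \limsup_{\varepsilon\downarrow0}\frac{\mathbb E\,T_\varepsilon}{\ln(1/\varepsilon)}=\frac1\beta+2R\Lambda_0 .$$
*If $\rho$ is radially nonincreasing, the constant in (11) is thus optimal. In that case we also have*
$$\sup_{\rm instances}\ \liminf_{t\to\infty}t^2\,\mathbb E\,\bar{\mathcal E}(t,C)\ge\frac{R^3\Lambda}6 .$$

*Proof.* By (12), only the lower bounds need proof.

*The instance.* Let $\pi(c)=\max_j\{\langle\mu_j,c\rangle+\pi_j\}$ be a finite maximum with all $\|\mu_j\|<R$. Call its full-dimensional regions of linearity *cells*, and their common facets *walls*. For the wall $\Gamma$ between cells $i$ and $j$, put $\ell_\Gamma=\|\mu_j-\mu_i\|$. The unit normal $\nu=(\mu_j-\mu_i)/\ell_\Gamma$ points into cell $j$. The divergence theorem on the cells gives
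$$-\int\langle\nabla\pi,\nabla\rho\rangle=\sum_\Gamma\ell_\Gamma\int_\Gamma\rho,\tag{13}$$
where the wall integrals use $(p-1)$-dimensional measure.

Choose a compact set $Q$ in the union of the open cells, and a compact set $\Gamma'$ in the relative interior of each wall. Take $n=m=p$ and
$$X=[0,1]^p,\qquad f(x)=\tfrac12\|x\|^2+R\,\mathbf 1^{\rm T}x,\qquad A=I,$$
$$\Omega=\{\|y\|\le1\},\qquad h(y)=\tfrac\beta2\|y\|^2+\pi(by),\qquad B=bI .$$
Put $\kappa=\beta/b^2$. Choose $b>\beta/2$ so large that $\|C\|\le b/2$ and $\max_j\|\mu_j\|+\kappa\|C\|<R$ for all $C$ within distance 1 of $Q\cup\bigcup\Gamma'$.

Whenever $\|\lambda\|\le R$, the eliminated variable is saturated at $x=0$. If such a load $C$ lies inside cell $j$, then
$$y^*=C/b,\qquad-\lambda^*=\mu_j+\kappa C,\qquad v(C)=\tfrac\kappa2\|C\|^2+\pi(C).$$

*Loads away from the walls.* For $C\in Q$, small deviations from equilibrium obey
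$$\dot{\tilde y}=-\beta\tilde y-b\tilde\lambda,\qquad\dot{\tilde\lambda}=b\tilde y .$$
This system is diagonalizable over $\mathbb C$, and all its eigenvalues have real part $-\beta/2$. Use the same small nonzero initial deviation for all $C\in Q$. By Lemma 1 the trajectory stays in the linear region and is admissible. Its squared speed is bounded below by a positive multiple of $e^{-\beta t}$. Thus, uniformly on $Q$,
$$T_\varepsilon(C)\ge\beta^{-1}\ln(1/\varepsilon)-O(1).\tag{14}$$

*Loads near a wall.* Let $C=c+a\nu$, with $c\in\Gamma'$ and $0<a<a_0$, and write $\ell=\ell_\Gamma$. Since $[\mu_i,\mu_j]\subset\partial\pi(c)$, the curve
$$y(t)=c/b,\qquad-\lambda(t)=\kappa c+\mu_i+at\nu,\qquad0\le t\le\ell/a,$$
solves (4). Along it, $(0,c/b)$ minimizes the Lagrangian, so
$$\mathcal E(t)=a(\ell-at)+\frac{\kappa a^2}2+\frac{a^2}{2\beta}\ge a(\ell-at).\tag{15}$$
At time $\ell/a$ the state is within $O(a)$ of equilibrium, and it remains so afterwards. Also $\mathcal E(0)=O(a)$. The trajectory is therefore admissible if $a_0$ is small. By (15), $T_\varepsilon(C)\ge\ell/a-\varepsilon/a^2$, and
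$$\int_{\varepsilon/\ell}^{a_0}\Big(\frac\ell a-\frac\varepsilon{a^2}\Big)da=\ell\ln\frac1\varepsilon+O(1).$$
Exchanging $i$ and $j$ gives the same bound on the other side of the wall.

*Averaging.* For small $a_0$, these slabs are disjoint from each other and from $Q$. Using (14) and the continuity of $\rho$, we obtain
$$\liminf_{\varepsilon\downarrow0}\frac{\mathbb E\,T_\varepsilon}{\ln(1/\varepsilon)}\ge\frac1\beta\int_Q\rho+2\sum_\Gamma\ell_\Gamma\int_{\Gamma'}\rho .$$
Let $Q$ and the sets $\Gamma'$ exhaust the cells and walls, choosing $b$ anew each time. By (13), the supremum over instances is at least $1/\beta-2\int\langle\nabla\pi,\nabla\rho\rangle$.

Now let $u$ be convex and 1-Lipschitz, and let $0<R'<R$. The function $R'u$ is a pointwise limit of finite maxima of its supporting affine functions. Their gradients are bounded by $R'$ and converge a.e. to $R'\nabla u$. By dominated convergence, the supremum is at least $1/\beta-2R'\int\langle\nabla u,\nabla\rho\rangle$. Optimizing over $u$ and $R'$ proves the first claim.

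*The mean error.* We have $\int_0^{\ell/t}a(\ell-at)\,da=\ell^3/(6t^2)$. Applying (15) on both sides of each wall gives
$$\liminf_{t\to\infty}t^2\,\mathbb E\,\bar{\mathcal E}(t,C)\ge\frac13\sum_\Gamma\ell_\Gamma^3\int_{\Gamma'}\rho .$$
Let $\rho$ be radially nonincreasing about $\bar C$. Take a maximal $R'$-separated subset $\{\mu_j\}$ of the sphere of radius $R'$, and put $\pi(c)=\max_j\langle\mu_j,c-\bar C\rangle$. Then every $\ell_\Gamma\ge R'$. Every direction is within $60^\circ$ of some $\mu_j$, so $\pi(c)\ge R'\|c-\bar C\|/2$. By homogeneity,
$$-\int\langle\nabla\pi,\nabla\rho\rangle=\int\frac{\pi(c)}{\|c-\bar C\|}\|\nabla\rho(c)\|\,dc\ge\frac{R'\Lambda}2 .$$
Use (13), exhaust the walls, and let $R'\uparrow R$ to obtain the last claim. ∎

### 5.2. A capacity set with dense corners

The second example places a corner at every rational load. Jumps at the rationals are a familiar source of multifractal functions; see Jaffard (1997). We use the Jarník–Besicovitch theorem (Falconer, 2003, Theorem 10.3): for $\omega>2$, the set of $C\in(0,1)$ with $|C-k/q|<q^{-\omega}$ for infinitely many pairs $(k,q)$ has Hausdorff dimension $2/\omega$.

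**Theorem 10.** *For every $p$, there is an instance with $\dim_H\Sigma_\gamma=p-2/(\gamma+1)$ for all $\gamma>1$. In this instance, exponential convergence of $(y,\lambda)$ fails on a set of loads of dimension $p$.*

*Proof.* First let $p=1$, and define the convex Lipschitz function
$$g(c)=1+\sum_{q\ge2}\sum_{0<k<q}\frac{(c-k/q)_+}{(q\ln q)^2}.$$
Take
$$X=\{x\in\mathbb R^2:\ 0\le x_1\le1,\ g(x_1)\le x_2\le g(1)+1\},\qquad f(x)=\tfrac12\|x\|^2,\qquad A=[1\ \ 0],$$
together with $\Omega=[-1,1]$, $h(y)=\beta y^2/2$ and $B=0$. Then $v(c)=(c^2+g(c)^2)/2$ on $K=[0,1]$. This function is differentiable at the irrationals, while $\partial v(k/q)$ is an interval of length $\ell\ge(q\ln q)^{-2}$.

Put $\mu=-\lambda$. It obeys $\dot\mu=C-x_1$, where $x_1$ is determined by $\mu\in\partial v(x_1)$. If $C$ is irrational and $\mu(0)<v'(C)$, then $\mu(t)$ increases to $v'(C)$. So for every $k/q<C$ close enough to $C$, it crosses $\partial v(k/q)$ at the constant speed $a=C-k/q$. It reaches the midpoint at a time $t\ge\ell/(2a)$. At that time,
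$$\mathcal E(t)\ge v(C)-v(k/q)-\mu a\ge\frac{a\ell}2,\qquad\text{so}\qquad t^\gamma\mathcal E(t)\ge\Big(\frac\ell2\Big)^{\gamma+1}a^{1-\gamma}.$$
Since $\mathcal E$ is bounded, it follows that $C\in\Sigma_\gamma$ whenever $0<C-k/q<q^{-\omega}$ infinitely often, for some $\omega>2(\gamma+1)/(\gamma-1)$.

The map $C\mapsto1-C$ exchanges approximation from below and from above. Hence these one-sided approximable numbers also have dimension $2/\omega$. Letting $\omega\downarrow2(\gamma+1)/(\gamma-1)$ gives $\dim_H\Sigma_\gamma\ge1-2/(\gamma+1)$.

For $p>1$, append $p-1$ independent scalar problems $\min\{x^2/2:\ x\in[0,1],\ x=C_i\}$. The errors add, so $\Sigma_\gamma$ contains the product of the set above with $(0,1)^{p-1}$. Theorem 6 gives the matching upper bound.

In this instance $\mathcal E$ is a locally Lipschitz function of $(y,\lambda)$. Convergence therefore fails to be exponential for every load in $\bigcup_\gamma\Sigma_\gamma$, and this union has dimension $p$. ∎

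## 6. Conclusion

With hard limits on the eliminated variable, P-PDGD converges exponentially for almost every load, although the exceptional loads can have full dimension. For a random load, the worst mean settling time per unit of $\ln(1/\varepsilon)$ is exactly $1/\beta+2R\Lambda_0$. The first term comes from damped primal-dual oscillations. The second comes from rare loads at which the primal variables rest on a kink while the multiplier drifts slowly across it.

The exact constant refers to initial states chosen after the load is known. For a fixed initial state the upper bounds remain valid, but we have not determined the best constant. Discretizations of P-PDGD with nonsmooth $h$ are also left for future work.
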